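# Dimension and density of the calcium distribution in a small network of adapting neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint calcium distribution of $d$ neurons during a long burst is studied in discrete time. The neurons share one calcium decay factor $\lambda$, and all firing patterns have positive probabilities with an exponentially fading dependence on the past. For every $\lambda\in(0,1)$, the distribution has an exact dimension, given by a minimum over linear subspaces of an entropy formula. In particular, this determines the dimension of every self-similar measure in $\mathbb R^d$ generated by finitely many maps $z\mapsto\lambda z+a$, with no separation condition. For $\lambda$ outside one set of Hausdorff dimension zero, the distribution has a density whenever every linear readout of every rank $r\ge1$ carries more than $r$ nats per calcium decay time.

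---

Intracellular calcium limits the firing rate of a neuron and keeps a fading record of its spikes [1]. For an isolated, auto-connected neuron with discrete release times, Cocco derived interspike intervals and burst durations from the distribution $Q$ of calcium within a burst [2]. She computed $Q$ on a grid, as the leading eigenvector of a transition matrix, and proposed extending the study to a few similar neurons. Such distributions need not be smooth: fractal ones are known in other neural models [3]. Their dimension measures how fast information about past activity grows with the precision of a calcium reading.

Mathematically, $Q$ is the law of a random power series whose digits are the spikes. On the line, the dimension was found under an exponential separation condition by Hochman for independent digits [4], and by Jordan and Rapaport for ergodic digits [5]. For independent digits the condition was removed first for Bernoulli convolutions [6], and recently for all self-similar measures on the line [7,8]. Shmerkin obtained densities for independent digits outside a zero-dimensional set of parameters [9] (see also [10]). With feedback, densities were obtained for almost every parameter above the entropy threshold in the transversality range, which is $\lambda<0.668$ for binary digits [11]. A network raises a further difficulty. Hochman's theorem in $\mathbb R^d$ allows the dimension to drop when the measure fills out an invariant subspace [12], and for neurons with a common decay time *every* subspace is invariant.

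This letter determines the dimension for any number of neurons and any decay time, under the assumptions below. It also locates the threshold for a density, outside a zero-dimensional set of decay times. The model has three components.

1\. *Calcium.* Time is divided into slots of duration $\delta$. Put $\chi=\delta/t_{Ca}$ and $\lambda=e^{-\chi}$, where $t_{Ca}$ is the decay time. In each slot the calcium vector is multiplied by $\lambda$ and receives an increment, or letter, from a finite set $\mathcal A\subset\mathbb R^d$. In the basic case $\mathcal A=\{0,1\}^d$, the letter lists the neurons that fire. For a past $x=(\varepsilon_0,\varepsilon_1,\dots)$, written with the most recent slot first, the calcium and its truncation are

$$X=\sum_{k\ge0}\lambda^k\varepsilon_k,\qquad X_n=\sum_{k<n}\lambda^k\varepsilon_k .$$

2\. *Firing.* The next letter is $a$ with probability $w(a|x)>0$. For some $C$ and $\vartheta<1$,

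$$|\ln w(a|x)-\ln w(a|x')|\le C\vartheta^n \tag{1}$$

whenever $x$ and $x'$ share their first $n$ letters. This allows any Hölder dependence on calcium and on exponentially decaying synaptic currents, with any coupling strength. The sharp threshold of [2] must be smoothed, for instance by Gaussian jitter. An absolute refractory period must be shorter than one slot.

3\. *Halting.* The burst ends with the remaining probability $1-\sum_a w(a|x)\ge0$.

Let $Tg(x)=\sum_a w(a|x)g(ax)$. The Ruelle–Perron–Frobenius theorem [13] gives $\rho>0$, a positive Hölder function $\psi$ and a probability $\nu$ such that $T\psi=\rho\psi$, $\nu T=\rho\nu$, and $\rho^{-n}T^ng\to\nu(g)\psi$ uniformly for continuous $g$. Thus the past of a burst that has survived $n$ slots converges in law to $\nu$. Define $Q$ as the law of $X$ under $\nu$.

The probability $\psi\nu$ is stationary and mixing, and describes the middle of a long burst. Under it, for a linear subspace $V\subset\mathbb R^d$, set

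$$h(V)=\lim_{n\to\infty}\frac1n H(X_n \bmod V),\qquad F(V)=\dim V+\frac{h(V)}{\chi}.$$

Here $H$ is Shannon entropy in nats, and the limit exists by subadditivity. Note that $F(\mathbb R^d)=d$.

**Theorem 1.** *In the model 1–3, for every $\lambda\in(0,1)$ and $Q$-almost every $z$,*

$$\lim_{r\to0}\frac{\ln Q(B(z,r))}{\ln r}=\min_V F(V).$$

*This number is denoted $\dim Q$. In particular, $Q$ is singular if $F(V)<d$ for some $V$.*

**Theorem 2.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, independent of $d$, $\mathcal A$ and $w$, with the following property. In the model 1–3, if $\lambda\notin\mathcal E$ and $F(V)>d$ for all $V\neq\mathbb R^d$, then $Q$ has a density in $L^p$ for some $p>1$.*

The subspaces can often be replaced by filters acting on the spike trains. For a matrix $B(t)=\sum_jB_jt^j$ of integer polynomials with $d$ columns, let $h_B$ be the entropy rate per slot of the process $(\sum_jB_j\varepsilon_{k-j})_k$. Ranks are taken over $\mathbb Q(t)$.

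**Corollary.** *Let $\mathcal A=\{0,1\}^d$ and let $\lambda$ be transcendental, as it is whenever $\delta/t_{Ca}$ is rational. Then*

$$\dim Q=\min_B\Big[d-\operatorname{rank}B+\frac{t_{Ca}}{\delta}\,h_B\Big]. \tag{2}$$

*If also $\lambda\notin\mathcal E$ and $t_{Ca}h_B/\delta>\operatorname{rank}B$ for every $B\ne0$, then $Q$ has a density.*

The proof first cuts the spike trains into independent words. It then shows that any entropy hidden at very fine scales forces $Q$ to fill out a direction. Such directions are factored out one at a time until no entropy is hidden. A small reserve of independent letters finally turns full dimension into a density.

Since $\psi$ is bounded above and below, we may replace $w(a|x)$ by $w(a|x)\psi(ax)/(\rho\psi(x))$. From now on $\rho=1$ and $\nu$ is stationary. The first step is the regeneration construction of [14].

**Lemma 1.** *Under $\nu$, on an enlarged probability space, $\varepsilon_0\varepsilon_1\dots$ is a concatenation of independent blocks whose lengths have exponential tails. After the first block, which may be empty, the blocks are nonempty and identically distributed, and every one-letter block has positive probability.*

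*Proof.* For a word $u$, let $[u]$ be its cylinder and put $q(a|u)=\nu[ua]/\nu[u]$. We have $\nu[uv]=\int_{[v]}W_u\,d\nu$, where $W_u(x)$ is the product of the weights that prepend $u$ to $x$. By (1), $\ln W_u$ oscillates on $[v]$ by at most $C\vartheta^{|v|}$, uniformly in $u$. Hence

$$m(a|v):=\inf_u q(a|uv)\ge e^{-C\vartheta^{|v|}}q(a|v)>0,$$

where the infimum includes the empty word. The numbers $\alpha_k=\min_{|v|=k}\sum_a m(a|v)$ are positive and nondecreasing, and $1-\alpha_k\le C\vartheta^k$.

Generate the letters from independent uniform variables $U_n$ as follows. Given $u=\varepsilon_0\dots\varepsilon_{n-1}$, let $v_k$ be its suffix of length $k$. Divide $[0,1)$ into consecutive intervals labelled by letters. Take first those of lengths $m(a|v_0)$, then those of lengths $m(a|v_k)-m(a|v_{k-1})$ for $k=1,\dots,n$, and last those of lengths $q(a|u)-m(a|u)$. The interval containing $U_n$ gives $\varepsilon_n$. If $U_n<\alpha_k$ with $k\le n$, only $U_n$ and $v_k$ are used.

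Call $t$ a cut if $U_{t+k}<\alpha_k$ for all $k\ge0$, and start a block at each cut. If $t$ is a cut, the letters and cuts from $t$ onward are a fixed function of $(U_{t+k})_{k\ge0}$. The earlier ones are then determined by $U_0,\dots,U_{t-1}$, because $\alpha_k$ is nondecreasing. This gives the independence and the identical distribution.

To find the first cut, test $t=0$. If the test first fails at index $k$, none of $0,\dots,k$ is a cut, and we start afresh at $k+1$. Each test succeeds with probability $\prod_k\alpha_k>0$, and fails at index $k$ with probability at most $C\vartheta^k$. So the first cut has an exponential tail. So does the first cut after $0$, conditionally on the positive-probability event that $0$ is a cut. Finally, the one-letter block $a$ occurs if $1$ is a cut and $U_0$ lies in the first interval labelled $a$. ∎

For small $\eta>0$, the block law dominates $\eta$ times the uniform law on $\mathcal A$. We may therefore declare each block after the first *free* with probability $\eta$, in such a way that a free block is a uniform letter. Group these blocks into words, each ending at the next free block.

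The word lengths $\omega=(\ell_1,\ell_2,\dots)$ are independent copies of a variable $\ell$ with an exponential tail, $P(\ell=1)=\eta$ and mean $\bar\ell\ge1/\eta$. Put $t_n=\ell_1+\dots+\ell_n$. If $\ell_0$ is the length of the initial block, then

$$X=X_{\ell_0}+\lambda^{\ell_0}(Y+W),\qquad W=\sum_{k\ge1}\lambda^{t_k-1}\zeta_k. \tag{3}$$

Here $Y$ collects the letters that are not free. The free letters $\zeta_k$ are independent, uniform, and independent of $(\omega,Y)$. Let $Q'$ be the law of $Y+W$, so that $Q$ is a countable mixture of homothetic copies of $Q'$.

Write $Y_n$ for the contribution of the first $n$ words to $Y$, and $\sigma$ for the shift. Then

$$Y=Y_n+\lambda^{t_n}Y^{(n)}, \tag{4}$$

where $(\sigma^n\omega,Y^{(n)})$ is a copy of $(\omega,Y)$ independent of the first $n$ words.

Conditioning on $\omega$ and deleting the free letters costs little entropy. Let $\pi$ be the orthogonal projection onto $V^\perp$, and let $m=\lfloor n\bar\ell\rfloor$. Then $\pi X_m$ is determined by $\pi Y_n$, the initial block, $(\ell_k,\zeta_k)_{k\le n}$, and $|m-\ell_0-t_n|$ further letters. That last number has mean $o(n)$, and $H(\ell)\le1+\ln\bar\ell$. Therefore

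$$H(\pi Y_n|\omega)\ge n\bar\ell\,[h(V)-e(\eta)]-o(n),\qquad e(\eta)=\frac{1+\ln\bar\ell+\ln|\mathcal A|}{\bar\ell}. \tag{5}$$

The loss $e(\eta)$ does not depend on $V$, and tends to zero with $\eta$.

We next convert hidden entropy into local fluctuations summed over scales. This strategy comes from [4,6,8], and no novelty is claimed for it on the line. For a finitely supported probability $\mu$ and an integer $s$, put

$$v_s(\mu)=\max P\big(\lambda^{s+1}<|y-y'|\le\lambda^s\big),$$

where the maximum is over exchangeable pairs $(y,y')$ with marginal $\mu$. Below, $Z$ is always an independent standard Gaussian vector of the appropriate dimension.

**Lemma 2.** *Let $y\in\mathbb R^d$, with law $\mu$, be a linear image of a random element of $\{0,1\}^N$. For all integers $K\ge2$ and $s_0$,*

$$H(y\,|\,y+\lambda^{s_0}Z)\le N\,\frac{\ln(K+1)}K+C_K\Big(1+\sum_{s\ge s_0}v_s(\mu)\Big),$$

*where $C_K$ depends only on $K$, $d$ and $\lambda$.*

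*Proof.* Let $\mathbf y=(y_1,\dots,y_K)$ consist of independent copies of $y$. Their sum $S$ takes at most $(K+1)^N$ values. With $r_0=\lambda^{s_0}$, it follows that

$$K\,H(y|y+r_0Z)-N\ln(K+1)\le H(\mathbf y\,|\,\mathbf y+r_0Z,S). \tag{6}$$

For $r>0$, let $\mathbf y'$ be a conditionally independent copy of $\mathbf y$ given $(\mathbf y+rZ,S)$. The derivative of the mutual information across a Gaussian channel, with respect to $r^{-2}$, is half the minimum mean square error [15]. Applied conditionally on $S$, this identity gives

$$H(\mathbf y\,|\,\mathbf y+r_0Z,S)=\frac K2\int_0^{r_0}\frac{E|y_1-y_1'|^2}{r^2}\,\frac{dr}r. \tag{7}$$

Put $\Lambda(x)=\min(x,1/x)$. We claim that

$$r^{-2}E|y_1-y_1'|^2\le C_K\sum_{s\in\mathbb Z}v_s(\mu)\,\Lambda(\lambda^s/r). \tag{8}$$

The pair $(y_1,y_1')$ is exchangeable with marginal $\mu$. So the contribution of the event $|y_1-y_1'|\le4K\sqrt d\,r$ satisfies (8), by the definition of $v_s$.

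For the remaining contribution, take $r$ as the unit of length. Let $\mu_k$ be the mass of the unit cube with index $k\in\mathbb Z^d$, and put $\mu_{\mathbf k}=\prod_i\mu_{k_i}$. Let $G(o,S)$ be the joint density of the observation $o=\mathbf y+Z$ and the discrete variable $S$. Let $G_{\mathbf k}\le G$ be the part coming from $\lfloor\mathbf y\rfloor=\mathbf k$. Then $\sum_SG_{\mathbf k}(o,S)\le C\mu_{\mathbf k}e^{-|o-\mathbf k|^2/4}$. Cauchy–Schwarz in $S$ gives

$$\begin{aligned}
P(\lfloor\mathbf y\rfloor=\mathbf k,\ \lfloor\mathbf y'\rfloor=\mathbf k+\mathbf m)
&=\sum_S\int\frac{G_{\mathbf k}G_{\mathbf k+\mathbf m}}G\,do\\
&\le\sum_S\int\sqrt{G_{\mathbf k}G_{\mathbf k+\mathbf m}}\,do
\le Ce^{-|\mathbf m|^2/16}\sqrt{\mu_{\mathbf k}\mu_{\mathbf k+\mathbf m}} .
\end{aligned}$$

Summing over $\mathbf k$, the displacement $\mathbf m$ has probability at most $Ce^{-|\mathbf m|^2/16}\prod_iA(m_i)$, where $A(m)=\sum_k\sqrt{\mu_k\mu_{k+m}}\le1$.

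The vectors $\mathbf y$ and $\mathbf y'$ have the same sum, so $|\sum_im_i|\le K\sqrt d$. If $|y_1-y_1'|>4K\sqrt d$, then $m_1$ and at least one other $m_i$ have norm at least $2\sqrt d$. The product is then at most $[A(m_1)^2+A(m_i)^2]/2$. The remaining contribution is thus bounded by

$$C_K\sum_{|m|\ge2\sqrt d}e^{-|m|^2/32}A(m)^2 .$$

By Cauchy–Schwarz, $A(m)^2\le2\sum_k\min(\mu_k,\mu_{k+m})$. For every $k$, swap mass $\frac12\min(\mu_k,\mu_{k+m})$ between the cubes $k$ and $k+m$, and leave the rest in place. Each cube is used at most twice, so this defines an exchangeable pair with marginal $\mu$. With probability $\sum_k\min(\mu_k,\mu_{k+m})$, its distance lies between $|m|/2$ and $3|m|/2$. Hence $A(m)^2$ is at most twice the sum of $v_s$ over the shells meeting that range. This proves (8).

Finally, $\int_0^{r_0}\Lambda(\lambda^s/r)\,dr/r$ is at most $2$ for all $s$, and at most $\lambda^{s_0-s}$ for $s<s_0$. Since $v_s\le1$, equations (6)–(8) give the lemma. ∎

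We can now factor out directions. Fix $\eta$. Using orthonormal coordinates on $V^\perp$, put

$$H_s(V)=H(\lfloor\lambda^{-s}\pi Y\rfloor\,|\,\omega),\qquad D(V)=\liminf_{s\to\infty}\frac{H_s(V)}{\chi s}.$$

Such entropies change by $O(1)$ if the grid is rotated, translated or rescaled by a bounded factor, or if $Z$ is added before rounding. Also $|H_{s+j}-H_s|\le C(1+|j|)$.

**Lemma 3.** *For every $V\neq\mathbb R^d$, at least one of the following holds:*

*(a) $D(V)\ge1+D(V')$ for some $V'\supset V$ with $\dim V'=\dim V+1$;*

*(b) $D(V)\ge[h(V)-e(\eta)]/\chi$.*

*Proof.* Let $f_{\omega,s}$ be the density of $\lambda^{-s}\pi Y+Z$ on $V^\perp$, given $\omega$. Let $\tau_b$ denote translation by $b$. By (4), $f_{\omega,s}$ is a mixture of translates of $f_{\sigma^n\omega,s-t_n}$. So for any bounded translation-invariant seminorm $\Psi$ on $L^1$, the bounded sequence $\varphi(s)=E\Psi(f_{\omega,s})$ satisfies $\varphi(s)\le E\varphi(s-\ell)$.

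This sequence converges as $s\to\infty$. Indeed, the nonnegative differences $E\varphi(s-\ell)-\varphi(s)$ are summable, by telescoping. On $s\ge0$, therefore, $\varphi$ solves an aperiodic renewal equation with a summable source, and the renewal theorem applies. In particular, the limit

$$\Delta(b)=\lim_{s\to\infty}E\|(1-\tau_b)f_{\omega,s}\|_1$$

exists for each $b\in V^\perp$.

*First case: $\Delta(b)=0$ for some $b$ with $\lambda\le|b|\le1$.* Take the first coordinate axis along $b$, and let $V'=V+\mathbb Rb$. Fix $m\ge1$, put $M=\lceil\lambda^{-m}\rceil$, and write

$$N=(N_1,N')=\big\lfloor(\lambda^{-s-m}\pi Y+Z)/|b|\big\rfloor .$$

With errors bounded independently of $s$ and $m$, the chain rule gives

$$H_{s+m}(V)-H_s(V)=H(N'\,|\,\lfloor N/M\rfloor,\omega)+H(N_1\,|\,\lfloor N_1/M\rfloor,N',\omega)+O(1).$$

Since $\Delta(b)=0$, the conditional law of $N_1$ in its run of $M$ integers approaches the uniform law in mean total variation. So the second entropy tends to $\ln M\ge m\chi$ as $s\to\infty$.

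For the first entropy, let $k$ be the first index with $t_k\ge s$, and condition also on $Y_k$. Given $(\omega,Y_k)$, the variable $\lfloor N/M\rfloor$ has entropy $O(1)$. Applying (4) at the stopping time $k$, the first entropy is at least $E\,H_{s+m-t_k}(V')-O(1)$. This is at least $H_m(V')-O(1)$, since the overshoot $t_k-s$ has bounded mean.

Summing the increments gives $D(V)\ge1+[H_m(V')-O(1)]/(m\chi)$. Letting $m\to\infty$ proves (a).

*Second case: $\Delta(b)>0$ whenever $\lambda\le|b|\le1$.* Fix such a $b$, and write $\Delta=\Delta(b)$ and $M_b=(1+\tau_b)/2$. Choose $J$ with $2/\sqrt J\le\Delta/4$, and use the seminorm

$$\Psi(f)=\sum_{j=0}^{J-1}\|(1-\tau_b)M_b^jf\|_1\le2J\|f\|_1 .$$

The sum telescopes when $M_b$ is applied:

$$\Psi(M_bf)=\Psi(f)-\|(1-\tau_b)f\|_1+\|(1-\tau_b)M_b^Jf\|_1 .$$

For a probability density $f$, the last term is at most $2\max_j\binom Jj2^{-J}\le\Delta/4$. If $f$ is a mixture of translates of the standard Gaussian, then also $\|\tau_bf-\tau_{b'}f\|_1\le|b-b'|$. Thus, for $b'$ in the open ball $O_b$ of radius $\Delta/(4J)$ about $b$,

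$$\Psi(M_{b'}f)\le\Psi(f)-\|(1-\tau_b)f\|_1+\Delta/2 . \tag{9}$$

For every $b'$ we also have $\Psi(M_{b'}f)\le\Psi(f)$.

Let $\mu_\omega$ be the law of $\pi Y_n$ given $\omega$; it depends only on $\ell_1,\dots,\ell_n$. Choose a pair $(y,y')$ attaining $v_s(\mu_\omega)$, and put $b'=\lambda^{-s}(y'-y)$. By exchangeability, $f_{\omega,s}$ is the average over this pair of

$$\tau_{\lambda^{-s}y}\,M_{b'}\,f_{\sigma^n\omega,s-t_n}.$$

Fix $\epsilon>0$. Let $s_0=\lceil(1+2\epsilon)n\bar\ell\rceil$, and let $\Omega_n$ be the event $t_n\le(1+\epsilon)n\bar\ell$. On $\Omega_n$, every $s\ge s_0$ satisfies $s-t_n\ge\epsilon n\bar\ell$. For large $n$, the norm subtracted in (9) then has mean at least $3\Delta/4$ over the independent sequence $\sigma^n\omega$. Consequently

$$\frac\Delta4\,P(\Omega_n,\ b'\in O_b)\le E\varphi(s-t_n)-\varphi(s)\qquad(s\ge s_0).$$

The sum of the right side over $s\ge s_0$ is

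$$E\sum_{s=s_0-t_n}^{s_0-1}\big[\varphi(s)-\varphi(\infty)\big]=o(n),$$

because $\varphi$ is bounded and convergent, and $t_n/n\to\bar\ell$ in $L^1$. Finitely many balls $O_b$ cover the shell $\lambda\le|b|\le1$. Hence

$$E\Big[1_{\Omega_n}\sum_{s\ge s_0}v_s(\mu_\omega)\Big]=o(n).$$

On $\Omega_n$, apply Lemma 2 in $V^\perp$ with $N=|\mathcal A|t_n$. Off $\Omega_n$, use $H(\mu_\omega)\le t_n\ln|\mathcal A|$. Letting first $n$ and then $K$ tend to infinity, we obtain

$$H(\pi Y_n\,|\,\pi Y_n+\lambda^{s_0}Z,\omega)=o(n).$$

Given $\omega$, the information carried by this Gaussian observation is at most $H(\lfloor\lambda^{-s_0}\pi Y_n\rfloor|\omega)+O(1)$. That is at most $H_{s_0}(V)+O(1)$, as one sees by conditioning on $Y^{(n)}$ in (4). So $H(\pi Y_n|\omega)\le H_{s_0}(V)+o(n)$. The integers $s_0(n)$ have bounded gaps, and (5) gives (b) on letting $\epsilon\to0$. ∎

Start from $V=\{0\}$, and apply (a) until (b) holds or $V=\mathbb R^d$. This gives a subspace $V_\eta$ with

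$$D(\{0\})\ge F(V_\eta)-e(\eta)/\chi,\qquad\text{and}\qquad D(\{0\})\ge d\ \text{ if }V_\eta=\mathbb R^d. \tag{10}$$

To pass from entropy to pointwise statements we need a moment bound. The argument adapts the continuity of $L^q$ dimensions at $q=1$ from [16]. Let $p_{\omega,s}\le1$ be the density of $\lambda^{-s}Y+U$ given $\omega$, where $U$ is independent and uniform on the unit cube.

**Lemma 4.** *If $0<D'<D(\{0\})$, there are $\kappa\in(0,1)$ and $C$ such that $E\int p_{\omega,s}^{1+\kappa}\le C\lambda^{\kappa D's}$ for all $s\ge0$.*

*Proof.* Let $\mu_\omega$ be the law of $Y_n$ given $\omega$. For $s\ge t_n$, the density $p_{\omega,s}$ is the $\mu_\omega$-average of the translates $\tau_{\lambda^{-s}y}\,p_{\sigma^n\omega,s-t_n}$. Two of these overlap only if $|y-y'|\le R\lambda^{t_n}$, for a constant $R$. Put $a_n=\mu_\omega(B(Y_n,R\lambda^{t_n}))$. Hölder's inequality at each point gives

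$$\int p_{\omega,s}^{1+\kappa}\le E[a_n^\kappa|\omega]\int p_{\sigma^n\omega,s-t_n}^{1+\kappa}.$$

Comparing balls with grid cubes by Jensen's inequality, and using $E|t_n-n\bar\ell|=o(n)$, we find

$$E[-\ln a_n]\ge H(\lfloor\lambda^{-t_n}Y_n\rfloor|\omega)-O(1)\ge H_{\lfloor n\bar\ell\rfloor}(\{0\})-o(n).$$

Fix $n$ such that $E[\ln a_n+\chi D't_n]<0$. As $t_n$ has an exponential tail, $c:=E[a_n^\kappa\lambda^{-\kappa D't_n}]<1$ for small $\kappa>0$. The numbers $u_s=\lambda^{-\kappa D's}E\int p_{\omega,s}^{1+\kappa}$ satisfy $u_0\le1$ and

$$u_s\le c\max_{0\le j<s}u_j+\lambda^{-\kappa D's}P(t_n>s).$$

For small $\kappa$ the last term is bounded, and hence so is $u_s$. ∎

*Proof of Theorem 1.* Let $F_*=\inf_VF(V)$. By convexity, the bound of Lemma 4 also holds for the unconditional density of $\lambda^{-s}(Y+W)+U$. Therefore

$$\int Q'(B(z,\lambda^s))^\kappa\,Q'(dz)\le C\lambda^{\kappa D's}.$$

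By Markov's inequality and Borel–Cantelli, the lower local dimension of $Q'$ is almost everywhere at least $D'$. Equivalently, $Q'$ gives no mass to sets of Hausdorff dimension below $D'$. This property passes to the countable mixture $Q$. By (10), letting $\eta\to0$, the lower local dimension of $Q$ is at least $F_*$.

For the upper bound, fix $V$ and $m$, and put $H=H(\pi X_m)$. Apply the ergodic theorem to the log-probabilities of the values of $\pi X_m$ in successive windows of $m$ slots. Almost surely, for all large $j$, the vector $\pi X_{jm}$ lies in a deterministic set of at most $e^{j(H+\epsilon)}$ points. So $X$ lies in one of

$$N_j\le Ce^{j(H+\epsilon)}\lambda^{-jm\dim V}$$

fixed balls of radius $\lambda^{jm}$. Those of mass below $1/(j^2N_j)$ have total mass at most $j^{-2}$. By Borel–Cantelli, the upper local dimension is at most $\dim V+(H+\epsilon)/(m\chi)$, which tends to $F(V)$ as $m\to\infty$. Thus the local dimension exists almost everywhere and equals $F_*$.

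The infimum is attained, by the usual Harder–Narasimhan argument. The class of $X_n$ modulo $V\cap V'$ carries the same information as its two classes modulo $V$ and $V'$. Either of these determines its class modulo $V+V'$. Submodularity of entropy then gives

$$F(V\cap V')+F(V+V')\le F(V)+F(V').$$

Let $k$ be the least dimension in which the infimum of $F$ equals $F_*$. There is $g>0$ such that $F\ge F_*+g$ in all smaller dimensions. Two distinct subspaces of dimension $k$ with $F<F_*+g/2$ would have $F(V\cap V')<F_*+g$, which is impossible. So there is exactly one such subspace $V_*$, and $F(V_*)=F_*$. ∎

*Proof of Theorem 2.* As in [9,10], we combine a factor of full dimension with a factor that has Fourier decay. The hypothesis forces $V_*=\mathbb R^d$, so $F\ge d+g$ on all proper subspaces. By (10), we can fix $\eta$ such that $D(\{0\})\ge d$.

Take $\mathcal E$ from the Erdős–Kahane theorem, in the form of [9, Proposition 2.2]. It has Hausdorff dimension zero, and each $\lambda\notin\mathcal E$ has a constant $c_0>0$ with the following property. For all large $x$, at least $c_0\ln x$ integers $t\ge1$ satisfy $\operatorname{dist}(\lambda^{t-1}x,\mathbb Z)\ge c_0$.

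The differences of letters span $\mathbb R^d$, since their span has $h=0$. For a large frequency $\xi$, choose letters $a,a'$ with $x=|\xi\cdot(a-a')|\ge c|\xi|$, and let $S$ be the corresponding finite set of integers $t$. Let $\beta_\omega$ be the law of $W$ given $\omega$. By (3), for a constant $\theta\in(0,1)$, its Fourier transform satisfies

$$|\hat\beta_\omega(\xi)|^2\le\theta^{\#\{k:\,t_k\in S\}}.$$

For every finite set $S$ of positive integers, the right side has mean at most $e^{-c_1|S|}$, with a fixed $c_1>0$. To see this, let $L\ge0$ be the distance from $\min S$ to the first renewal $t_k\ge\min S$. Uniformly in $S$, the variable $L$ has an exponential tail. Also $P(L=0)$ is bounded below, by the renewal theorem and $P(\ell=1)>0$. So $E[\theta^{1_{L=0}}e^{c_1(1+L)}]\le1$ for small $c_1$. At least $|S|-1-L$ points of $S$ lie beyond that renewal, and induction on $|S|$ proves the bound. Hence, for some $\gamma\in(0,1)$,

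$$E|\hat\beta_\omega(\xi)|^2\le C|\xi|^{-2\gamma}. \tag{11}$$

Apply Lemma 4 with $D'=d-\gamma$, and put $p=1+\kappa$. Let $\Phi$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define $\hat\phi_0=\Phi$ and $\hat\phi_s(\xi)=\Phi(\lambda^s\xi)-\Phi(\lambda^{s-1}\xi)$ for $s\ge1$. Consider the operator

$$(g_\omega)\longmapsto E[g_\omega*\beta_\omega*\phi_s],$$

which maps functions of $(\omega,z)$ to functions of $z$. Its $L^1$ norm is bounded uniformly in $s$. Its $L^2$ norm is at most $C\lambda^{\gamma s}$, by Plancherel, Cauchy–Schwarz and (11). By Riesz–Thorin interpolation, the $p$-th power of its $L^p$ norm is at most $C\lambda^{2\gamma\kappa s}$.

Take for $g_\omega$ the law of $Y$ given $\omega$, smoothed by the Fourier multiplier $\Phi(\lambda^s\xi/2)$. The output is then $Q'*\phi_s$. The smoothing kernel is dominated by a summable combination of uniform densities on cubes of side $\lambda^s$. So Lemma 4 gives

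$$E\|g_\omega\|_p^p\le C\lambda^{-d\kappa s}\,E\!\int p_{\omega,s}^{1+\kappa}\le C\lambda^{-\gamma\kappa s}.$$

It follows that $\|Q'*\phi_s\|_p^p\le C\lambda^{\gamma\kappa s}$. Summing over $s$ shows that $Q'$ has a density in $L^p$. Finally, (3) gives $\|Q\|_p\le\|Q'\|_p\,E\lambda^{-d\ell_0(1-1/p)}$, which is finite after moving $p$ closer to $1$ if necessary. ∎

*Proof of the Corollary.* Define $F$ in the same way for complex subspaces of $\mathbb C^d$, using complex dimension. Complexifying a real subspace does not change $F$. The argument above gives a unique minimizer $V_*$ of least dimension.

Since $X_n\in\mathbb Q(\lambda)^d$, every automorphism of $\mathbb C$ over $\mathbb Q(\lambda)$ preserves $F$, and therefore preserves $V_*$. The reduced echelon basis of $V_*$ thus has entries in $\mathbb Q(\lambda)$. So $V_*=\ker B(\lambda)$ for a matrix $B$ of integer polynomials.

As $\lambda$ is transcendental, $B(\lambda)$ has the same rank as $B(t)$, and $B(\lambda)X_n$ carries the same information as the polynomial $B(t)\sum_{k<n}\varepsilon_kt^k$. Apart from boundedly many at the two ends, its coefficients are $\sum_jB_j\varepsilon_{k-j}$. Hence $h(\ker B(\lambda))=h_B$ for every $B$, which proves (2). The strict inequalities for all $B\ne0$ force $V_*=\mathbb C^d$, and Theorem 2 then applies. ∎

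If the letters are independent, constant matrices suffice in (2). To see this, choose polynomial rows that form a basis of the row space of $B$ and have the least total degree. The rows of $B_0$ are then independent. Otherwise a combination of rows would be divisible by $t$, and its quotient could replace the row of highest degree involved. Conditioning on $\varepsilon_{k-1},\varepsilon_{k-2},\dots$ now gives $h_B\ge H(B_0\varepsilon_0)=h_{B_0}$.

As an illustration, take $\delta=20$ ms and $t_{Ca}=0.33$ s from [2], so that $\chi=2/33$. Let one neuron fire independently with probability $1/2$ in each slot. Let a second copy it one slot later, with error probability $q=0.005$. Each calcium level separately has dimension one. Together the two trains carry almost $12$ nats per decay time, so the total entropy would suggest a density in the plane.

Once the delay is removed, the pairs of spikes are independent, and $Q$ is a mixture of two affine copies of the resulting law. The difference of the aligned trains takes the values $0,\pm1$ with probabilities $1-q,\ q/2,\ q/2$, and has entropy $0.0349$. Every linear form not proportional to this difference has entropy at least $\ln[2/(1+q)]$. Therefore $Q$ is singular, with

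$$\dim Q=1+\frac{-(1-q)\ln(1-q)-q\ln(q/2)}{\chi}\simeq1.58 .$$

In conclusion, in the discrete-time model 1–3, the calcium distribution loses dimension only when some linear readout of the network carries too little entropy, and Theorem 1 gives the exact loss. For binary spikes and transcendental $\lambda$, these readouts are integer combinations of delayed spike trains. Precise synchrony, with or without a delay, can thus make the joint distribution fractal even when each neuron fires very irregularly. The existence of a density remains undecided here when $\lambda\in\mathcal E$ and $\dim Q=d$, and in the borderline case where $\min F=d$ is attained by a proper subspace. Networks with unequal decay times, or with the unsmoothed threshold of [2], are not covered.

**References**

[1] X.-J. Wang, J. Neurophysiol. **79**, 1549 (1998).

[2] S. Cocco, *Role of calcium and noise in the persistent activity of an isolated neuron*, arXiv:q-bio/0406010.

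[3] I. Tsuda and S. Kuroda, Japan J. Indust. Appl. Math. **18**, 249 (2001); J. Kestler and W. Kinzel, arXiv:cond-mat/0602275.

[4] M. Hochman, Ann. of Math. **180**, 773 (2014).

[5] T. Jordan and A. Rapaport, Proc. London Math. Soc. **122**, 191 (2021).

[6] E. Breuillard and P. Varjú, Ann. Probab. **47**, 2582 (2019); P. Varjú, Ann. of Math. **189**, 1001 (2019).

[7] OpenAI, *The entropy-rate dimension formula for self-similar measures on the line*, preprint, github.com/openai/math (2026). This contains Theorem 1 for $d=1$ and independent letters. It also allows unequal contraction ratios, which are not treated here.

[8] S. Kittle and C. Kogler, *The exact overlaps conjecture for self-similar measures on the real line*, arXiv:2610.10511. See also arXiv:2409.18936 for the summation of variances over scales.

[9] P. Shmerkin, Geom. Funct. Anal. **24**, 946 (2014), arXiv:1303.3992.

[10] S. Saglietti, P. Shmerkin and B. Solomyak, Adv. Math. **335**, 60 (2018).

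[11] B. Bárány, K. Simon, B. Solomyak and A. Śpiewak, Adv. Math. **399**, 108258 (2022), arXiv:2107.03692.

[12] M. Hochman, *On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$*, arXiv:1503.09043. Alternative (a) of Lemma 3 is a form of his notion of saturation.

[13] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. **470** (Springer, 1975), Chapter 1.

[14] S. Lalley, Ann. Probab. **14**, 1262 (1986); F. Comets, R. Fernández and P. Ferrari, Ann. Appl. Probab. **12**, 921 (2002).

[15] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inform. Theory **51**, 1261 (2005).

[16] P. Shmerkin and B. Solomyak, Trans. Amer. Math. Soc. **368**, 5125 (2016).
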